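# A short proof of the limiting null distribution for testing independence of high-dimensional samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Liu (2018) proposed a max-type statistic for testing whether the columns of a matrix-variate normal data matrix are independent, and proved that it has a type I extreme value limit under the null. We give a short, self-contained proof of this theorem under slightly weaker conditions. We also prove the ratio consistency of their variance correction for correlated samples, with the original rate and for every threshold constant above $\sqrt2$. The argument uses one Chernoff bound and the exact conditional normality of Gaussian inner products. It needs neither the Chen–Stein method, nor Cramér-type moderate deviations, nor variance calculations for quartic forms.

## 1. Introduction

Most high-dimensional procedures assume that the observations are independent, so it is useful to be able to test this assumption. Let $X_1,\dots,X_n\in\mathbb R^p$ have common mean $\mu$ and covariance $\Sigma=(\sigma_{kl})$, and let $\mathbf X=(X_1,\dots,X_n)$. In the matrix-variate normal model $\mathbf X\sim N(\mu\mathbf 1',\Sigma\otimes\Psi)$, the entries are jointly normal with $\mathrm{Cov}(X_i,X_j)=\psi_{ij}\Sigma$ and $\psi_{ii}=1$. Independence of the samples is the hypothesis

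$$H_0:\quad \Psi=\mathbf I_n. \tag{1}$$

When $\Sigma=\mathbf I_p$, problem (1) is close to testing whether a correlation matrix is diagonal. The largest sample correlation, and related maxima, have been studied by Jiang (2004), Cai and Jiang (2012), Heiny, Mikosch and Yslas (2021), and Heiny and Kleemann (2023). For spherical Gaussian data the sample correlations are pairwise independent, which makes the Chen–Stein argument particularly short (see Hansen, 2026). In problem (1), however, the rows are correlated through an unknown $\Sigma$. Pairwise independence is then lost, and the scale of the maximum must be estimated.

Chen and Liu (2018) overcame these difficulties with a bias correction and a thresholded variance correction. Their main theorem (Theorem 2.4) gives the null limit of the resulting statistic. Their proof, the only one we know, combines the Poisson approximation of Arratia, Goldstein and Gordon (1989) with Cramér-type moderate deviations. Its longest part controls the data-driven threshold. There the variances of two quartic forms are computed, each by a division into seven cases.

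In this paper we use instead the following observation: *the inner products of a Gaussian vector with vectors independent of it are, given those vectors, exactly normal.* The resulting proof is simpler in three ways.

1. The samples are added one at a time. The normal tail gives the conditional probability that a new sample creates a large inner product, and a product over the samples gives the limit law. This replaces both the Poisson approximation theorem and the moderate deviation theorem.
2. The threshold is analysed by conditioning on one sample, which turns the quartic form into weighted chi-square sums. No variance calculation is needed.
3. The centering is absorbed into the weights of an exact representation of the sample covariance matrix. This removes the row condition on $\Psi$ and one restriction on the growth of $p$.

Several ingredients come from earlier work. Deriving Poisson limits from conditional probabilities given the past goes back to Freedman (1974) and Serfling (1975). The Chernoff bound is that of Laurent and Massart (2000), with signed weights as in Bechar (2009). The separation of small and large entries is standard in thresholding (Bickel and Levina, 2008; Fan, Rigollet and Wang, 2015). We follow Chen and Liu in using this separation, in diagonalizing the covariance matrices, and in bounding a joint tail by a sum and a difference. No result of these papers is assumed below.

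As for notation, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $e_i$ is the $i$th coordinate vector. Limits are taken as $n\to\infty$ with $p=p_n$. The letter $C$ denotes constants that do not depend on $n$ or $p$. All constants and all $O$ and $o$ terms are uniform in the indices $i,j,k,l$.

Section 2 defines the statistic and states the results, and Section 3 discusses their scope. Appendix A proves the results from two lemmas, which are proved in Appendix B.

## 2. Sample independence test

### 2.1. The test statistic

All definitions in this section are those of Chen and Liu. With $\mathbf H=\mathbf I_n-\mathbf 1\mathbf 1'/n$, put

$$\hat\Sigma=(\hat\sigma_{kl})=\frac{\mathbf X\mathbf H\mathbf X'}{n-1},\qquad (\hat\psi_{ij})=\frac{\mathbf H\mathbf X'\mathbf X\mathbf H}{p}.$$

The bias-corrected entries and the variance correction are

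$$T_{ij}=\hat\psi_{ij}+\frac{\operatorname{tr}\hat\Sigma}{np},\qquad A_p=\frac{p\|\Sigma\|_{\rm F}^2}{(\operatorname{tr}\Sigma)^2}.$$

The oracle statistic and the test statistic are

$$T_{n,p}=\frac{p}{A_p}\max_{1\le i<j\le n}\frac{T_{ij}^2}{\hat\psi_{ii}\hat\psi_{jj}},\qquad \hat T_{n,p}=\frac{p}{\hat A_p}\max_{1\le i<j\le n}\frac{T_{ij}^2}{\hat\psi_{ii}\hat\psi_{jj}},$$

where $\hat A_p$ is defined next.

### 2.2. Estimation of $A_p$ from correlated samples

Let $\hat\rho_{kl}=\hat\sigma_{kl}/\sqrt{\hat\sigma_{kk}\hat\sigma_{ll}}$ and

$$\hat\Psi=\frac{p}{\operatorname{tr}\hat\Sigma}(\hat\psi_{ij}),\qquad \hat B_n=\frac1n\Big(\|\hat\Psi\|_{\rm F}^2-\frac1p(\operatorname{tr}\hat\Psi)^2\Big).$$

Fix $\delta>\sqrt2$. The matrix $\hat\Sigma_{thr}$ has the same diagonal as $\hat\Sigma$, and off-diagonal entries

$$\hat\sigma_{kl,thr}=\hat\sigma_{kl}\,I\Bigg\{\frac{|\hat\rho_{kl}|}{1-\hat\rho_{kl}^2}\ge\delta\sqrt{\frac{\hat B_n\log p}{n}}\Bigg\}. \tag{2}$$

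The estimator of $A_p$ is $\hat A_p=p\|\hat\Sigma_{thr}\|_{\rm F}^2/(\operatorname{tr}\hat\Sigma_{thr})^2$. We work under three conditions.

**(C1)** The eigenvalues of $\Sigma$ and $\Psi$ lie in $[c_0^{-1},c_0]$ for a constant $c_0$.

**(C2)** For some $0<\tau<2$, we have $\max_k\sum_l|\sigma_{kl}|^\tau\le C$.

**(C3)** For some constants $c_1,\epsilon>0$, we have $p\ge c_1n$ and $\log p=O(n^{1-\epsilon})$.

These follow from the conditions with the same labels in Chen and Liu (2018), who also require $\max_i\sum_j|\psi_{ij}|^\tau\le C$ and $\log p=o(n^{2/\tau-1})$. The first result therefore contains their Theorem 2.1. It does not assume $H_0$.

**Theorem 2.1.** *Suppose that (C1)–(C3) hold and $\delta>\sqrt2$. Put $\omega=\sqrt{(\log p)/n}$ and $\kappa=\min(1,2-\tau)$. Then*

$$\frac{\|\hat\Sigma_{thr}\|_{\rm F}^2}{\|\Sigma\|_{\rm F}^2}=1+O_{\mathbb P}(\omega^\kappa),\qquad \frac{\hat A_p}{A_p}=1+O_{\mathbb P}(\omega^\kappa).$$

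### 2.3. Type I error rate control

The next result is their Proposition 2.3, with $p\ge c_1n$ relaxed to $(\log n)^3=o(p)$.

**Proposition 2.2.** *Suppose that (C1) holds and $(\log n)^3=o(p)$. Under $H_0$, for every $t\in\mathbb R$,*

$$\mathbb P(T_{n,p}-4\log n+\log\log n\le t)\to\exp\Big(-\frac{e^{-t/2}}{\sqrt{8\pi}}\Big).$$

Together, these two results give the main theorem.

**Theorem 2.3** (Chen and Liu, 2018, Theorem 2.4). *Suppose that (C1)–(C3) hold and $\delta>\sqrt2$. Under $H_0$, for every $t\in\mathbb R$,*

$$\mathbb P(\hat T_{n,p}-4\log n+\log\log n\le t)\to\exp\Big(-\frac{e^{-t/2}}{\sqrt{8\pi}}\Big).$$

In particular, rejecting $H_0$ when $\hat T_{n,p}-4\log n+\log\log n$ exceeds the $1-\alpha$ quantile of this law gives a test of asymptotic size $\alpha$.

## 3. Discussion

The proof explains the constant $\sqrt2$. At that threshold level a small entry survives with probability at most $2/p$. Hence only $O_{\mathbb P}(p)$ small entries survive, and each adds $O(\omega^2)$ to a squared norm of order $p$. The proof also shows why $\hat B_n$ need not be consistent: by Lemma A.2 its asymptotic bias is $(A_p-1)n/p$, which is bounded and nonnegative.

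Our argument relies on normality, which is part of the model. For non-Gaussian data, moderate deviation methods remain more flexible. The results of Chen and Liu on power, minimax lower bounds and multiple testing are separate from the null limit, and we neither use nor reprove them.

## Appendix A. Proofs of the results in Section 2

We use a single concentration inequality.

**Lemma A.1.** *Let $(U_i,V_i)$, $1\le i\le d$, be independent copies of a centered bivariate normal vector $(U,V)$. Put $r=\mathbb E\,UV$ and $s=(\mathbb EU^2\,\mathbb EV^2)^{1/2}$. For $w\in\mathbb R^d$ and $x>0$, with probability at least $1-2e^{-x}$,*

$$\Big|\sum_iw_i(U_iV_i-r)\Big|\le|w|\sqrt{2(s^2+r^2)x}+2s|w|_\infty x.$$

By (C1), both $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2=\|\Sigma\|_{\rm F}^2$ are of exact order $p$, and $1\le A_p\le C$.

Let $\mathbf Z=(Z_1,\dots,Z_n)$ have independent $N(0,\Sigma)$ columns, and fix $a,b\in\mathbb R^n$ and $h\in\{1,2\}$. In an eigenbasis of $\Sigma$,

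$$(\mathbf Za)'\Sigma^{h-1}(\mathbf Zb)=\sum_{k=1}^p\lambda_k^h\,(a'g_k)(b'g_k),$$

where the $\lambda_k$ are the eigenvalues and the $g_k$ are independent $N(0,\mathbf I_n)$ vectors. If $\log n=O(p)$, Lemma A.1 with $x=4\log n$ shows that, with probability at least $1-2n^{-4}$,

$$\big|(\mathbf Za)'\Sigma^{h-1}(\mathbf Zb)-(a'b)\operatorname{tr}\Sigma^h\big|\le C|a||b|\sqrt{p\log n}. \tag{3}$$

### A.1. Proof of Theorem 2.1

Write $\mathbf X=\mu\mathbf 1'+\mathbf Y\Psi^{1/2}$, where $\mathbf Y$ has independent $N(0,\Sigma)$ columns. Diagonalize $\Psi^{1/2}\mathbf H\Psi^{1/2}/(n-1)=\mathbf O\operatorname{diag}(w)\mathbf O'$ with $\mathbf O$ orthogonal. Then $\mathbf Z=\mathbf Y\mathbf O$ has the same law as $\mathbf Y$, and

$$\hat\Sigma=\sum_{i=1}^nw_iZ_iZ_i',\qquad 0\le w_i\le\frac Cn,\qquad \sum_iw_i=\frac{n-\mathbf 1'\Psi\mathbf 1/n}{n-1}=1+O(1/n). \tag{4}$$

Put $b_n=n|w|^2$. By (4) and the Cauchy–Schwarz inequality, $1-O(1/n)\le b_n\le C$.

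**Lemma A.2.** *If (C1) holds and $p\ge c_1n$, then $\hat B_n=b_n+(A_p-1)n/p+o_{\mathbb P}(1)$.*

Apply Lemma A.1 to one entry of (4), with $x=m\log p$ and $m\in\{1,3\}$. With probability at least $1-2p^{-m}$,

$$|\hat\sigma_{kl}-\sigma_{kl}|\le\omega\sqrt{2mb_n(\sigma_{kk}\sigma_{ll}+\sigma_{kl}^2)}+C\omega^2. \tag{5}$$

The last term includes the bias, which is $O(1/n)$. Note that $\omega\to0$ by (C3).

Rule (2) retains an entry exactly when $|\hat\sigma_{kl}|\ge\hat t_{kl}:=\hat\theta\sqrt{\hat\sigma_{kk}\hat\sigma_{ll}}$, where $\hat\theta\in[0,1)$ solves $\hat\theta/(1-\hat\theta^2)=\delta\omega\hat B_n^{1/2}$. Lemma A.2 gives $b_n-o_{\mathbb P}(1)\le\hat B_n\le C+o_{\mathbb P}(1)$, so $\hat\theta=(1+o_{\mathbb P}(1))\delta\omega\hat B_n^{1/2}$.

Set $\eta=(\delta-\sqrt2)/3$ and $v_{kl}=\omega\sqrt{b_n\sigma_{kk}\sigma_{ll}}$, which is of exact order $\omega$. By (5) with $m=3$ and a union bound, the following holds with probability tending to one:

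$$|\hat\sigma_{kl}-\sigma_{kl}|\le C\omega\quad\text{and}\quad(\sqrt2+2\eta)v_{kl}<\hat t_{kl}\le C\omega\qquad\text{for all }k,l. \tag{6}$$

Call the pair $(k,l)$ *small* if $|\sigma_{kl}|\le\eta v_{kl}$. For large $n$, no diagonal pair is small. Let $N$ count the small pairs with $|\hat\sigma_{kl}|>(\sqrt2+2\eta)v_{kl}$. For a small pair, the right side of (5) with $m=1$ is $(\sqrt2+o(1))v_{kl}$. Thus, for large $n$, each pair is counted with probability at most $2/p$, and $\mathbb EN\le2p$.

On the event (6), the error $D_{kl}=|\hat\sigma_{kl,thr}-\sigma_{kl}|$ is at most $C\omega$ for every pair. A pair not counted by $N$ also satisfies $D_{kl}\le C|\sigma_{kl}|$. Indeed, either it is small and its entry is set to zero, or it is not small and $\omega\le C|\sigma_{kl}|$. Therefore

$$\begin{aligned}
\big|\|\hat\Sigma_{thr}\|_{\rm F}^2-\|\Sigma\|_{\rm F}^2\big|&\le\sum_{k,l}D_{kl}(2|\sigma_{kl}|+D_{kl})\\
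&\le C\sum_{k,l}|\sigma_{kl}|\min(|\sigma_{kl}|,\omega)+CN\omega^2\\
&\le C\omega^\kappa\sum_{k,l}|\sigma_{kl}|^{2-\kappa}+CN\omega^2=O_{\mathbb P}(p\,\omega^\kappa).
\end{aligned}$$

The last step uses (C2), $2-\kappa\ge\tau$ and $|\sigma_{kl}|\le c_0$. Dividing by $\|\Sigma\|_{\rm F}^2$ proves the first assertion. The second follows because $\operatorname{tr}\hat\Sigma_{thr}=(1+O(\omega))\operatorname{tr}\Sigma$ on the event (6). ∎

### A.2. Proofs of Proposition 2.2 and Theorem 2.3

Under $H_0$, inequality (3) applies to $Z_i=X_i-\mu$. Put

$$\xi_{ij}=\frac{Z_i'Z_j}{\|\Sigma\|_{\rm F}},\qquad M_j=\max_{1\le i<k\le j}|\xi_{ik}|,\qquad M_1=0.$$

*Step 1: the limit law of $M_n$.* Fix $t$. Let $u=(4\log n-\log\log n+t)^{1/2}$ and $q=\mathbb P(|g|>u)$, where $g\sim N(0,1)$. The normal tail formula $\mathbb P(|g|>y)\sim\sqrt{2/\pi}\,y^{-1}e^{-y^2/2}$ gives

$$\binom n2q\to\frac{e^{-t/2}}{\sqrt{8\pi}}. \tag{7}$$

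For $2\le j\le n$, write $\mathbb P_j$ for probability conditional on $Z_1,\dots,Z_{j-1}$. Under $\mathbb P_j$, the vector $(\xi_{ij})_{i<j}$ is centered normal with covariance matrix $(Z_i'\Sigma Z_k/\operatorname{tr}\Sigma^2)_{i,k<j}$. Let $G_j$ be the event that this matrix is entrywise within $\varepsilon_n=C\sqrt{(\log n)/p}$ of the identity. By (3) with $h=2$, we have $\mathbb P(G_j^c)\le2n^{-2}$.

Since $\varepsilon_nu^2\to0$, on $G_j$ we have, for distinct $i,k<j$,

$$\mathbb P_j(|\xi_{ij}|>u)=(1+o(1))q,$$

$$\mathbb P_j(|\xi_{ij}|>u,\ |\xi_{kj}|>u)\le\sum_\pm\mathbb P_j(|\xi_{ij}\pm\xi_{kj}|>2u)\le4e^{-u^2/(1+2\varepsilon_n)}=O(n^{-4}\log n).$$

The first line is the normal tail formula again. The second uses that $\xi_{ij}\pm\xi_{kj}$ has conditional variance at most $2+4\varepsilon_n$. The first two Bonferroni inequalities now give

$$\mathbb P_j\Big(\max_{i<j}|\xi_{ij}|>u\Big)=(j-1)q+o(1/n)\qquad\text{on }G_j.$$

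The error bound is deterministic and uniform in $j$. Because $M_{j-1}$ is a function of $Z_1,\dots,Z_{j-1}$, it follows that

$$\mathbb P(M_j\le u)=\big(1-(j-1)q\big)\,\mathbb P(M_{j-1}\le u)+o(1/n).$$

For large $n$ the factors lie in $[0,1]$, so iteration produces a total error of $o(1)$. By (7) and $nq\to0$,

$$\mathbb P(M_n\le u)=\prod_{j=2}^n\big(1-(j-1)q\big)+o(1)\to\exp\Big(-\frac{e^{-t/2}}{\sqrt{8\pi}}\Big). \tag{8}$$

In particular, $M_n=O_{\mathbb P}(\sqrt{\log n})$.

*Step 2: centering and normalization.* With $\bar Z=\mathbf Z\mathbf 1/n$,

$$p\hat\psi_{ij}=Z_i'Z_j-(Z_i+Z_j-\bar Z)'\bar Z,\qquad p\hat\psi_{ii}=|Z_i-\bar Z|^2.$$

We apply (3) with $h=1$ in two ways. First take $a=e_i+e_j-\mathbf 1/n$ and $b=\mathbf 1/n$ with $i\ne j$, so that $a'b=1/n$ and $|a||b|\le\sqrt{2/n}$. Then take $a=b=e_i-\mathbf 1/n$. With probability $1-O(n^{-2})$, for all $i\ne j$,

$$p\hat\psi_{ij}=Z_i'Z_j-\frac{\operatorname{tr}\Sigma}{n}+O\Big(\sqrt{\frac{p\log n}{n}}\Big),\qquad p\hat\psi_{ii}=\frac{n-1}{n}\operatorname{tr}\Sigma+O\big(\sqrt{p\log n}\big).$$

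Summing the second relation gives $\operatorname{tr}\hat\Sigma=\frac p{n-1}\sum_i\hat\psi_{ii}=\operatorname{tr}\Sigma+O(\sqrt{p\log n})$. The term $\operatorname{tr}\Sigma/n$ therefore cancels in $pT_{ij}$, and on the same event

$$T_{n,p}^{1/2}=\max_{i<j}\frac{|pT_{ij}|}{\|\Sigma\|_{\rm F}}\cdot\frac{\operatorname{tr}\Sigma}{p\sqrt{\hat\psi_{ii}\hat\psi_{jj}}}=\Big(M_n+O\Big(\sqrt{\frac{\log n}{n}}\Big)\Big)\Big(1+O\Big(\frac1n+\sqrt{\frac{\log n}{p}}\Big)\Big).$$

Since $M_n=O_{\mathbb P}(\sqrt{\log n})$ and $(\log n)^3=o(p)$, we obtain $T_{n,p}=M_n^2+o_{\mathbb P}(1)$. Proposition 2.2 follows from (8) and Slutsky's theorem.

*Step 3: replacing $A_p$ by $\hat A_p$.* Under (C1)–(C3), Theorem 2.1 and Proposition 2.2 give

$$\hat T_{n,p}-T_{n,p}=(A_p/\hat A_p-1)\,T_{n,p}=O_{\mathbb P}(n^{-\epsilon\kappa/2}\log n)=o_{\mathbb P}(1).$$

This proves Theorem 2.3. ∎

## Appendix B. Proofs of the technical lemmas

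### B.1. Proof of Lemma A.1

We may assume $w\neq0$, $s>0$ and, after scaling, $\mathbb EU^2=\mathbb EV^2=1$. Then $U+V$ and $U-V$ are independent, and $4UV=(U+V)^2-(U-V)^2$. The sum in the lemma thus has the law of $S=\sum_la_l(g_l^2-1)$, where the $g_l$ are independent $N(0,1)$ variables and the $a_l$ are the $2d$ numbers $w_i(r\pm1)/2$.

Put $\alpha=|a|=|w|\sqrt{(1+r^2)/2}$ and $\beta=|w|_\infty\ge|a|_\infty$. For $|y|<1/2$,

$$\log\mathbb E\,e^{y(g_1^2-1)}=\sum_{k\ge2}\frac{(2y)^k}{2k}\le\frac{y^2}{1-2|y|}.$$

Take $\theta=\sqrt x/(\alpha+2\beta\sqrt x)$. For either sign, Markov's inequality yields

$$\mathbb P(\pm S>2\alpha\sqrt x+2\beta x)\le\exp\Big(\frac{\theta^2\alpha^2}{1-2\theta\beta}-\theta(2\alpha\sqrt x+2\beta x)\Big)=e^{-x}.\qquad∎$$

### B.2. Proof of Lemma A.2

The matrices $\mathbf H\mathbf X'\mathbf X\mathbf H$ and $(n-1)\hat\Sigma$ have the same nonzero eigenvalues. Hence

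$$\hat B_n=\frac{(n-1)^2}{n}\Big(\frac{\|\hat\Sigma\|_{\rm F}^2}{(\operatorname{tr}\hat\Sigma)^2}-\frac1p\Big), \tag{9}$$

which is nonnegative by the Cauchy–Schwarz inequality.

We use the representation (4). By (3), uniformly in $j$,

$$|Z_j|^2=(1+o_{\mathbb P}(1))\operatorname{tr}\Sigma,\qquad Z_j'\Sigma Z_j=(1+o_{\mathbb P}(1))\|\Sigma\|_{\rm F}^2.$$

Given $Z_j$, the variables $Z_i'Z_j$ with $i\ne j$ are independent $N(0,Z_j'\Sigma Z_j)$. Apply Lemma A.1 conditionally, with $U=V$ and $x=2\log n$, and take a union bound over $j$. With probability at least $1-2/n$,

$$\sum_{i\ne j}w_i(Z_i'Z_j)^2=\Big(1+O\Big(\sqrt{\frac{\log n}{n}}\Big)\Big)Z_j'\Sigma Z_j\qquad\text{for all }j.$$

It follows that $\operatorname{tr}\hat\Sigma=\sum_jw_j|Z_j|^2=(1+o_{\mathbb P}(1))\operatorname{tr}\Sigma$ and

$$\|\hat\Sigma\|_{\rm F}^2=\sum_jw_j^2|Z_j|^4+\sum_jw_j\sum_{i\ne j}w_i(Z_i'Z_j)^2=(1+o_{\mathbb P}(1))\Big(\frac{b_n}{n}+\frac{A_p}{p}\Big)(\operatorname{tr}\Sigma)^2.$$

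Substituting into (9) proves the lemma, since $b_n$, $A_p$ and $n/p$ are bounded. ∎
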